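\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\GS}{GS}

\title{Precise Learning Curves for Two-Layer Networks with Weight Decay\\ in Higher-Order Scaling Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The learning curves of kernel and random feature regression are known exactly when the sample size $m$ is proportional to a power $d^r$ of the dimension. In both models the features are frozen. We determine the learning curve of a wide two-layer ReLU network in which both layers are optimized with weight decay, in the regimes $m\propto d^r$ for every even $r\ge4$. The inputs are uniform on the sphere. The target is the sum of an isotropic Gaussian function and an arbitrary function of small path norm, such as a teacher network with $o(m/d)$ neurons. We prove that every global minimizer recovers the second component in full, and predicts on the first as kernel ridge regression does. The effective ridge is determined by the Parisi formula for the ground state of a spherical spin glass. This gives explicit limits for the training error, the path norm and the truncated test error, and a sharp sample size below which the degree-$r$ part of the Gaussian component is not learned at all. The proof uses disorder chaos to show that the projection onto the dual feasible set is asymptotically linear.
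\end{abstract}

\section{Introduction}

A learning curve records how the test error of a model falls as data are added. Exact formulas for such curves reveal plateaus, peaks and thresholds that bounds on the rate do not show. For dot-product kernels on the sphere, Xiao, Hu, Misiakiewicz, Lu and Pennington \cite{xiao} found the curve in every polynomial regime $m\propto d^r$, completing the staircase of Ghorbani et al.\ \cite{ghorbani}. They asked for extensions to other data, to random features, and to feature learning.

The first two directions have advanced considerably. Hu, Lu and Misiakiewicz \cite{hlm} treated random features in the polynomial regimes. Misiakiewicz and Saeed \cite{ms} proved non-asymptotic formulas for deterministic targets, and Rizzi et al.\ \cite{rizzi} studied anisotropic inputs. These works concern estimators that are linear in the labels, so the error is a function of a resolvent. A network whose hidden layer is trained has no such expression.

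For wide networks with weight decay, Bach \cite{bach} proved rates that adapt to low-dimensional structure. Exact asymptotics at $m\propto d^2$ were obtained by Erba et al.\ \cite{erba} for the quadratic activation, where the problem becomes matrix sensing with a nuclear norm penalty. Other precise results concern a single gradient step \cite{ba}, $\ell_1$ interpolation with independent features \cite{wdy}, or the Bayes-optimal learner, for which \cite{maillard} treats quadratic networks and \cite{barbier,nguyen} give heuristic formulas for general activations. To our knowledge, no exact learning curve was known for the minimizer of the regularized loss of a wide ReLU network in any polynomial regime.

We obtain this curve for $m\propto d^r$ and all even $r\ge4$. Even values are the relevant ones, because a ReLU network without biases has no harmonics of odd degree above one. The network turns out to combine two behaviors. It finds the part of the target that a moderate number of neurons can represent, whatever its degree. On the isotropic remainder it acts as a kernel machine, whose ridge is set by the energy landscape of a single neuron.

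\subsection{Contributions}
For inputs uniform on the sphere, we prove the following.
\begin{enumerate}
\item The largest correlation between a neuron and a Gaussian residual vector is governed by a spherical spin glass. As a convex function of the residual, it has an approximate subgradient that is linear in the residual (Theorem~\ref{thm:field}).
\item The prediction of every global minimizer is asymptotically the structured part of the target plus an explicit kernel ridge predictor. The learning curve follows (Theorem~\ref{thm:main}).
\item Learning at degree $r$ starts at a sharp threshold. For weak weight decay, the effective ridge lies between those of the Gaussian process kernel and the tangent kernel (Section~\ref{sec:interp}).
\end{enumerate}
The results concern global minimizers, and make no claim about the time needed to find one. They assume that the isotropic part of the target is Gaussian, and they measure the test error with a square loss truncated at a large level. The regime $r=2$ is not covered.

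\section{Notation and Setup}\label{sec:setup}

Let $\Sp$ be the unit sphere of $\R^d$, with uniform probability measure $dw$. The inputs $x_1,\dots,x_m$ are independent and uniform on $\sqrt d\,\Sp$, and form the rows of $X$. We write $\Delta_d$ for any quantity that tends to zero in probability as $d\to\infty$.

Let $Y_l(x)\in\R^{N_l}$ list an orthonormal basis of the spherical harmonics of degree $l$, evaluated at $x/|x|$. Then $N_l\sim d^l/l!$ and $Y_l(x)^\top Y_l(x')=N_lP_l(x\cdot x'/d)$, where $P_l$ is the Legendre polynomial with $P_l(1)=1$. Put $K_l=Y_l(X)Y_l(X)^\top/N_l$. Throughout,
\[
r\ge4\text{ is even},\qquad N_r/m\to\alpha\in(0,\infty),\qquad K=K_r .
\]
Let $\mu_\alpha$ be the Marchenko--Pastur law with mean $1$ and variance $\alpha$. By \cite[Theorem 1]{xiao}, the spectral distribution of $Y_r(X)^\top Y_r(X)/m$ converges to $\mu_\alpha$. Hence that of $K$ converges to $\nu=\mu_{1/\alpha}$.

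\paragraph{The network.} The activation $\sigma$ is Lipschitz and not affine, and $\sigma(t)-\sigma(-t)$ is linear in $t$. ReLU, leaky ReLU, softplus, GELU and SiLU all qualify. Let $c_l$ be the square of the $l$-th coefficient of $\sigma$ in the orthonormal Hermite basis. Then $c_l=0$ for odd $l\ge3$, infinitely many $c_l$ are nonzero, and $\sum_l lc_l<\infty$.

Fix $\lambda>0$ and take any width $k>m$. The estimator $\hat f$ is any measurably chosen minimizer of
\begin{equation}\label{eq:erm}
\frac1{2m}\sum_{i=1}^m\big(y_i-g(x_i)\big)^2+\lambda\sqrt{\frac dm}\sum_{j=1}^k|a_j|,
\qquad g(x)=\sum_{j=1}^ka_j\sigma(w_j\cdot x),
\end{equation}
over all $a_j\in\R$ and $w_j\in\Sp$. For ReLU, rescaling each neuron shows that this is ordinary weight decay: the $w_j$ are unconstrained and $|a_j|$ is replaced by $(a_j^2+|w_j|^2)/2$. The factor $\sqrt{d/m}$ is the order of the largest empirical correlation between a neuron and pure noise.

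The path norm $\|g\|_{\mathcal F_1}$ is the infimum of the total variation of signed measures $\pi$ on $\Sp$ with $g(x)=\int\sigma(w\cdot x)\,\pi(dw)$. By Carath\'eodory's theorem, $\hat f$ also minimizes \eqref{eq:erm} over all such $g$, with the path norm in place of $\sum_j|a_j|$.

\section{Structure of the Dual Problem and Spherical Spin Glasses}

Define the vector of activations of a neuron, and the dual feasible set, by
\[
\phi(w)=m^{-1/2}\sigma(Xw)\in\R^m,\qquad
\cC=\Big\{u\in\R^m:\ \sup_{w\in\Sp}|\ip u{\phi(w)}|\le\lambda\sqrt d\Big\}.
\]
Let $\hat u=y-\hat f(X)$ be the training residual. The optimality conditions for \eqref{eq:erm} are
\begin{equation}\label{eq:kkt}
\hat u\in\cC,\qquad \ip{\hat u}{\hat f(X)}=\lambda\sqrt{dm}\,\|\hat f\|_{\mathcal F_1}.
\end{equation}
Every $u\in\cC$ satisfies $\ip u{g(X)}\le\lambda\sqrt{dm}\,\|g\|_{\mathcal F_1}$. Therefore $\ip{y-\hat u}{u-\hat u}\le0$, which means that $\hat u=\Proj_\cC(y)$ is the Euclidean projection of the labels onto $\cC$.

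For a Gaussian vector $u$, the function $w\mapsto\ip u{\phi(w)}$ is a Gaussian field on the sphere. We compare it with a spherical spin glass, that is, a centered Gaussian field $H_\xi$ on $\Sp$ with covariance $\xi(w\cdot w')$. The limit of $d^{-1/2}\E\max H_\xi$ is given by the zero-temperature Parisi formula \cite{chensen,jt}:
\begin{equation}\label{eq:parisi}
\GS(\xi)=\inf_\varphi\ \frac12\int_0^1\Big(\xi''(q)\varphi(q)+\frac1{\varphi(q)}\Big)dq .
\end{equation}
The infimum is over positive, continuous, nonincreasing, concave functions on $[0,1]$. Separate the critical degree from the higher ones by setting
\[
\xi_0(q)=\sum_{l>r}c_lq^l,\qquad \xi_1(q)=c_rq^r,\qquad \cE(s_0,s_1)=\GS(s_0\xi_0+s_1\xi_1).
\]
The function $\cE$ is differentiable on $(0,\infty)^2$; see Appendix~\ref{app:sg}. We write $\partial_0\cE,\partial_1\cE$ for its partial derivatives. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the columns of $Y_0(X),\dots,Y_{r-2}(X)$.

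\begin{theorem}\label{thm:field}
Let $A$ be continuous on $[0,\infty]$ and positive on $[0,\infty)$. Put $s=(s_0,s_1)$ with $s_j=\int t^jA(t)^2\,\nu(dt)$. Let $z\sim N(0,I_m)$ be independent of $X$, and let $u=A(K)z$.
\begin{enumerate}
\item[(i)] $d^{-1/2}\sup_w|\ip{\Pi u}{\phi(w)}|\le\cE(s)+\Delta_d$.
\item[(ii)] Let $V:\R^m\to\R^m$ be an odd map, possibly depending on $X$, whose Lipschitz constant is bounded independently of $d$ and $X$. Then
\[
\frac1{\sqrt d}\,\E_z\sup_w\ip{V(z)}{\phi(w)}\ \ge\ \frac2m\,\E_z\big\langle V(z),\big(\partial_0\cE(s)I+\partial_1\cE(s)K\big)u\big\rangle-\Delta_d .
\]
\end{enumerate}
\end{theorem}

Part (ii) is the main step. It says that a nonlinear choice of residual cannot lower the top of the landscape more cheaply than a linear one. The analogue for matrices is false: clipping eigenvalues reduces the operator norm more cheaply than rescaling does.

\begin{proof}[Sketch of proof]
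We cut the sphere into $e^{o(d)}$ cells, within which the field $\ip{\Pi u}{\phi(w)}$ has the increments of a spin glass. This gives (i). It also shows that events of exponentially small Gibbs probability in the spin glass remain so for our field.

For (ii), we evaluate $\ip{V(z)}{\phi(w)}$ at a low-temperature Gibbs sample $w$ of a slightly resampled field. Gaussian integration by parts expresses the result through the Jacobian of $V$, tested against pairs of neurons. By disorder chaos \cite{chhs}, the law of $w$ given $z$ is spread over exponentially many directions. A small displacement then makes it sub-Gaussian. Under a sub-Gaussian law, a martingale estimate lets us replace the Jacobian by its mean, after which rotation invariance gives the answer. The full proof is in Appendix~\ref{app:field}.
\end{proof}

The link between chaos and the multiplicity of near-maximizers is due to Chatterjee \cite{chatterjee}. The displacement uses the decomposition of a measure by a weak Gaussian observation, as in Eldan \cite{eldan} and El Alaoui and Montanari \cite{eam}.

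\section{Generalization Error of Two-Layer Networks}

The labels are $y_i=f(x_i)+\epsilon_i$, with independent $\epsilon_i\sim N(0,\gamma^2)$ and $\gamma>0$. The target is
\begin{equation}\label{eq:target}
f=f_0+f_{\rm iso},\qquad \|f_0\|_{\mathcal F_1}=o\big(\sqrt{m/d}\big),\qquad
f_{\rm iso}=\sum_{l\ge r}\frac{F_l}{\sqrt{N_l}}\,g_l^\top Y_l .
\end{equation}
Here $f_0$ is deterministic, the $g_l$ are independent standard Gaussian vectors, and $(F_l)$ is a fixed square-summable sequence. The learner knows neither component.

The function $f_0$ may be any network with $o(m/d)$ neurons and $\sum_j a_j^2=O(1)$. It may also contain arbitrary harmonics of bounded $L^2$ norm in the degrees $l\le r-2$ with $c_l\ne0$, since by the Funk--Hecke formula these have path norm $O(d^{l/2})$. For ReLU, this includes every degree below $r$ that the network can represent.

Write $F_{>r}^2=\sum_{l>r}F_l^2$ and $\gamma_*^2=\gamma^2+F_{>r}^2$. Consider the following equations for $b_0,b_1,\theta\ge0$, where $j=0,1$:
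\begin{equation}\label{eq:fixed}
\begin{gathered}
s_j=\int\frac{t^j(\gamma_*^2+F_r^2t)}{(1+b_0+b_1t)^2}\,\nu(dt),\qquad
b_j=2\theta\,\partial_j\cE(s),\\
\cE(s)\le\lambda,\qquad \theta\,(\cE(s)-\lambda)=0 .
\end{gathered}
\end{equation}
They have a unique solution (Lemma~\ref{lem:fixed}). It defines an effective parameter and a kernel ridge predictor,
\[
\zeta=\frac{b_1}{\alpha(1+b_0)},\qquad
p(x)=b_1K(x,X)\big((1+b_0)I+b_1K\big)^{-1}\big(y-f_0(X)\big),
\]
where $K(x,X)$ is the row vector with entries $P_r(x\cdot x_i/d)$. The bias and variance have the form found in \cite{xiao}, evaluated at $\zeta$:
\[
\mathrm B=F_{>r}^2+F_r^2\int\frac{\mu_\alpha(dt)}{(1+\zeta t)^2},\qquad
\mathrm V=\gamma_*^2\,\alpha\zeta^2\int\frac{t\,\mu_\alpha(dt)}{(1+\zeta t)^2}.
\]

\begin{theorem}\label{thm:main}
Assume the setting of Section~\ref{sec:setup} and \eqref{eq:target}. At an independent test input $x$, every global minimizer of \eqref{eq:erm} satisfies
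\begin{equation}\label{eq:pred}
\hat f(x)=f_0(x)+p(x)+\Delta_d .
\end{equation}
Its test error satisfies
\begin{equation}\label{eq:curve}
\lim_{M\to\infty}\limsup_{d\to\infty}\Big|\E\min\big\{(\hat f(x)-f(x))^2,M\big\}-(\mathrm B+\mathrm V)\Big|=0 .
\end{equation}
Moreover, $m^{-1}\E|y-\hat f(X)|^2\to s_0$ and $\sqrt{d/m}\ \E\|\hat f\|_{\mathcal F_1}\to\theta$.
\end{theorem}

\subsection{Interpretations}\label{sec:interp}

\paragraph{Feature learning.} The limit does not depend on $f_0$. Take for instance a single neuron $f_0(x)=\sigma(v\cdot x)$. A dot-product kernel cannot learn its harmonics of degree above $r$ \cite{ghorbani,xiao}, and so pays an additional bias of at least $\xi_0(1)>0$. The network pays nothing.

\paragraph{A threshold.} Suppose $c_r,F_r\neq0$. Substituting $b_0=b_1=0$ in \eqref{eq:fixed} shows that $\zeta=0$ exactly when
\[
\cE\big(\gamma_*^2+F_r^2,\ \gamma_*^2+F_r^2(1+1/\alpha)\big)\le\lambda .
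\]
The left side increases to infinity with $1/\alpha=\lim m/N_r$. For large $\lambda$, the learning curve is therefore exactly flat, at height $F_r^2+F_{>r}^2$, up to a critical multiple of $d^r$. Kernel ridge regression has no such threshold.

\paragraph{The effective kernel.} The coefficient of $q^l$ in $\xi$ enters \eqref{eq:parisi} with weight $m_l/2$, where
\[
m_l=\int_0^1l(l-1)q^{l-2}\varphi\,dq=l\varphi(1)+\int_0^1lq^{l-1}|\varphi'|\,dq .
\]
The first expression shows that $m_l/l$ is nonincreasing in $l$, and the second that $m_l$ is nondecreasing. Along a minimizing sequence $\varphi$, the slopes in $s$ converge to $\nabla\cE$. Hence, for $\theta>0$,
\[
\frac{rc_r}{\sum_{l>r}lc_l}\ \le\ \frac{b_1}{b_0}\ \le\ \frac{c_r}{\sum_{l>r}c_l}.
\]
As $\lambda\downarrow0$ we have $b_0\to\infty$, so all limit points of $\alpha\zeta$ lie in this interval. By \cite{xiao}, its endpoints are the values for ridgeless regression with the first-layer tangent kernel and with the Gaussian process kernel. For ReLU and $r=4$ they are $1/(3\pi-7)\approx0.41$ and $1/(12\pi-37)\approx1.43$.

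\paragraph{Tuning.} Differentiation shows that $\mathrm B+\mathrm V$ is smallest at $\alpha\zeta=F_r^2/\gamma_*^2$. The parameter $\zeta$ is continuous in $\lambda$ and vanishes for large $\lambda$. Thus, if $F_r^2/\gamma_*^2$ is below the left endpoint above, some weight decay matches optimally tuned kernel regression that is given $f_0$ in advance.

\subsection{Proof Sketch}
Subtracting $f_0(X)$ from the labels hardly changes their projection onto $\cC$. The remaining labels are Gaussian given $X$. Our candidate for their projection is their image under $((1+b_0)I+b_1K)^{-1}$. Theorem~\ref{thm:field}(i) shows that the candidate is nearly feasible. Theorem~\ref{thm:field}(ii), applied to the projection map itself, shows that it is nearly optimal. Finally, we add the test point to the training set. Its residual changes sign when its label crosses the prediction, so the formula for residuals yields one for predictions.

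\section{Conclusion}
For every even $r\ge4$, a wide two-layer network with weight decay has an explicit learning curve at $m\propto d^r$. It recovers the component of the target with small path norm, and treats the isotropic component as a kernel method would. The ridge comes from the ground state energy of a spin glass.

Several cases remain open. At $r=2$ we expect spectral thresholding, as in \cite{erba}, to make the predictor nonlinear in the labels. Biases and general activations lead to mixtures with odd degrees, to which the chaos theorem we use does not apply. We have not treated deterministic targets of path norm comparable to $\sqrt{m/d}$, exact interpolation, or the square loss without truncation.

\appendix

\section{Appendix Guidelines}
Appendix~\ref{app:field} proves Theorem~\ref{thm:field}, and Appendix~\ref{app:gen} deduces Theorem~\ref{thm:main}. Constants $C,c$ may depend on all fixed parameters, but not on $d$. The symbol $\tO$ hides powers of $\log d$. A quantity is \emph{negligible} if it is $O(d^{-n})$ for every $n$. In Appendix~\ref{app:field}, ``with high probability'' refers to $X$, and $o(1)$ denotes a bound that depends only on $X$ and tends to zero in probability. We fix a $d^{-r}$-net $\cN$ of $\Sp$ with $\log|\cN|=O(d\log d)$.

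\section{Proof of Theorem~\ref{thm:field}}\label{app:field}

\subsection{Spherical Spin Glasses}\label{app:sg}
For a field $H$ on $\Sp$ and $\beta>0$, the Gibbs measure has density proportional to $e^{\beta\sqrt dH(w)}$. The free energy is
\[
\mathsf F_\beta(H)=\frac1{\beta d}\,\E\log\int e^{\beta\sqrt dH(w)}dw .
\]
For $t\in[0,1]$, take two jointly Gaussian copies of $H$ whose cross-covariance is $t$ times their covariance. Draw one point from each Gibbs measure, independently. Let $\PP_t^H$ be the law of this pair, averaged over the fields.

We use two published results. In both, $\xi$ is a nonzero even polynomial with nonnegative coefficients and $\xi(0)=0$.

\begin{fact}[\cite{chensen,jt}]\label{fact:gs}
$d^{-1/2}\,\E\max H_\xi\to\GS(\xi)$.
\end{fact}

\begin{fact}[Disorder chaos without external field, \cite{chhs}]\label{fact:chaos}
For all $\beta,\delta>0$ and $t\in(0,1)$, there is $C$ such that $\PP_t^{H_\xi}(|w\cdot w'|>\delta)\le Ce^{-d/C}$.
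\end{fact}

Fact~\ref{fact:gs} extends to even power series with nonnegative coefficients and $\xi'(1)<\infty$. To see this, discard a tail $\chi$ of the series. By the Sudakov--Fernique inequality, the left side changes by at most $\sqrt{\chi'(1)}$. So does the right side, as one sees by replacing $\varphi$ with $\min\{\varphi,\chi'(1)^{-1/2}\}$.

By \eqref{eq:parisi}, $\cE$ is concave, nondecreasing in each variable, and homogeneous of degree $1/2$. By Fact~\ref{fact:gs}, $\cE(p_0^2,p_1^2)$ is convex in $(p_0,p_1)$. At each point of $(0,\infty)^2$, the function $\cE$ is thus touched by smooth functions from above and below. It is therefore differentiable there, and its gradient is continuous by concavity.

Suppose a centered Gaussian field satisfies $\|H(w)-H(v)\|_{L^2}\le C|w-v|$. Dudley's bound shows that its largest oscillation at distance $\varepsilon<1$ has mean at most $C\sqrt{\varepsilon d}$. A cap of radius $\varepsilon$ has measure at least $(\varepsilon/3)^d$. Hence
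\begin{equation}\label{eq:zero}
0\le d^{-1/2}\,\E\max H-\mathsf F_\beta(H)\le C\sqrt\varepsilon+\beta^{-1}\log(3/\varepsilon).
\end{equation}

\subsection{Structure of the Features}
The polynomials $q_l(t)=\sqrt{N_l}P_l(t/\sqrt d)$ are orthonormal for the law of $w\cdot x$. Their coefficients converge to those of the normalized Hermite polynomials. Write $\sigma=\sum_l\sigma_lq_l$, where the $\sigma_l$ depend on $d$. Then $\sigma_l=0$ for odd $l\ge3$, and $\sum_l|\sigma_l^2-c_l|\to0$. For fixed $r<D\le\infty$, put
\[
\tau_D=\sum_{r\le l\le D}\sigma_lq_l,\qquad \xi_{0,D}(q)=\sum_{r<l\le D}c_lq^l,\qquad \xi_{1,D}=\xi_1 .
\]
Here $\tau_\infty$ means $\sigma-\sum_{l\le r-2}\sigma_lq_l$. Let $\bar\tau_D$ be $\tau_D$ with its argument clipped to $[-\log d,\log d]$, and define
\[
\phi_D(w)=m^{-1/2}\bar\tau_D(Xw),\qquad \kappa_D(w,v)=\ip{\phi_D(w)}{\phi_D(v)} .
\]
The supremum and the Lipschitz constant of $\bar\tau_D$ are $\tO(1)$. Since $\PP(|w\cdot x|>t)\le2e^{-t^2/2}$, the norm $\|\bar\tau_D-\tau_D\|_{L^2}$ is negligible.

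Laplace's formula reads $P_l(q)=\E(q+i\sqrt{1-q^2}\,Z)^l$, where $Z$ is a coordinate of a uniform unit vector in $\R^{d-1}$. It gives $P_l(q)\to q^l$ uniformly, and
\begin{equation}\label{eq:laplace}
|P_l(q)|\le C_j(|q|+d^{-1/2})^j\qquad\text{for all }l\ge j .
\end{equation}

Let $O$ be a Haar rotation. By Schur orthogonality,
\[
\E_O\,q_l(x\cdot Ow)\,q_{l'}(x'\cdot Ov)=\mathbf 1_{l=l'}P_l(w\cdot v)P_l(x\cdot x'/d).
\]
Each $K_l$ is positive semidefinite with trace $m$, and $\E\|K_l-I\|_F^2\le m^2/N_l=o(m)$ uniformly in $l>r$. It follows that, for $\chi\in\{\phi,\phi_D\}$,
\begin{equation}\label{eq:rot}
\E_O\,\chi(Ow)^\top M\phi_D(Ov)=\sum_{j=0,1}\xi_{j,D}(w\cdot v)\,\frac1m\Tr(MK^j)+o(1),
\end{equation}
uniformly in $w,v$ and in matrices with $\|M\|\le C$. The error is bounded, so it also vanishes in $L^1$.

Put $U_l=Y_l(X)/\sqrt m$, $U=[U_0,\dots,U_{r-2}]$ and $\Phi_l(w)=Y_l(w)/\sqrt{N_l}$. Call a probability measure $\pi$ on $\cN$ \emph{diffuse} if
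\[
\|v\cdot w\|_{L^n(\pi(dw))}\le C\sqrt{n/d}\qquad\text{for all }v\in\Sp,\ n\ge1 .
\]

\begin{lemma}\label{lem:features}
With high probability, the following hold uniformly in $w,v\in\Sp$.
\begin{enumerate}
\item[(a)] $\|K\|\le\log^2d$ and $\|U^\top U-I\|\le1/2$. Also $|\phi(w)|\le C$ and $|\phi(w)-\phi(v)|\le C|w-v|$.
\item[(b)] $|\kappa_D-\E\kappa_D|(w,v)=\tO(\sqrt{d/m})$. Also $|\phi_D(w)|\le C$ and $|\phi_D(w)-\phi_D(v)|\le C|w-v|+o(1)$.
\item[(c)] $\phi(w)=\sum_{l\le r-2}\sigma_lU_l\Phi_l(w)+\phi_\infty(w)+o(1)$ and $\Pi\phi(w)=\phi_\infty(w)+o(1)$.
\item[(d)] Simultaneously for all diffuse $\pi$ with a given constant, $\|\kappa_D\|_{L^4(\pi\otimes\pi)}=\tO(d^{-1/80}\sqrt{d/m})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The vectors $Y_l(x_i)$ are isotropic and have squared norm $N_l$. The first two bounds follow from the matrix Chernoff inequality \cite{tropp}. Taking $Y_1(x)=x$ gives $\|X\|\le C\sqrt m$, which yields the bounds on $\phi$.

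(b) Apply Hoeffding's inequality and a union bound on $\cN^2$. The bound extends to $\Sp^2$ because $\phi_D$ is $\tO(\sqrt d)$-Lipschitz. The remaining claims follow from $\|\tau_D\|_{L^2}\le C$ and $\|\tau_D(w\cdot x)-\tau_D(v\cdot x)\|_{L^2}\le C|w-v|$.

(c) For fixed $w$, the probability that $d$ or more samples have $|w\cdot x_i|>\log d-1$ is at most $(2me^{-(\log d-1)^2/2})^d$. A union bound on $\cN$ shows that, for every $w\in\Sp$, fewer than $d$ arguments are clipped. Each clipping changes $\tau_\infty$ by at most $Cd^{(r-2)/2}$. The error in the first identity thus has squared norm at most $Cd^{r-1}/m\to0$.

Next, $U^\top\phi_\infty(w)$ is an average of $m$ independent vectors of norm $\tO(d^{(r-2)/2})$ and negligible mean. The bounded differences inequality and a union bound give $\sup_w|U^\top\phi_\infty(w)|=\tO(\sqrt{d^{r-1}/m})\to0$. With (a), this proves the second identity.

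(d) By \eqref{eq:laplace}, $|\E\kappa_D(w,v)|\le C(|w\cdot v|+d^{-1/2})^r$. This has $L^4(\pi\otimes\pi)$ norm $O(m^{-1/2})$. It remains to bound $\kappa^\circ=\kappa_D-\E\kappa_D$.

Let $L=\lfloor d^{1/10}\rfloor$. Fix points $w_1,\dots,w_L,v_1,\dots,v_L$ of $\cN$ whose pairwise inner products are at most $d^{-1/4}$ in absolute value. For signs $\varepsilon_{ab}$, consider
\[
\sum_{a,b\le L}\varepsilon_{ab}\,\bar\tau_D(w_a\cdot x)\,\bar\tau_D(v_b\cdot x).
\]
This variable is bounded by $\tO(L^2)$. In its second moment, each term with $(a,b)\ne(a',b')$ contains a projection of $x$ that occurs only once. The distinct projections in that term can be coupled with independent standard Gaussians, with $L^2$ error $O(d^{-1/4})$. Since $\bar\tau_D$ has negligible mean, the term is $\tO(d^{-1/4})$. The variance is therefore $\tO(L^2+L^4d^{-1/4})=\tO(L^2)$.

There are $e^{\tO(Ld)}$ choices of points and signs. By Bernstein's inequality, with high probability all such configurations satisfy
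\[
L^{-2}\sum_{a,b}|\kappa^\circ(w_a,v_b)|=\tO\big(\sqrt{d/(Lm)}\big).
\]
Independent samples from a diffuse $\pi$ form such a configuration, except with negligible probability. Hence $\|\kappa^\circ\|_{L^1(\pi\otimes\pi)}=\tO(\sqrt{d/(Lm)})$. Interpolating with the uniform bound in (b) gives $\|\kappa^\circ\|_{L^4}=\tO(L^{-1/8}\sqrt{d/m})$.
\end{proof}

\subsection{Reduction I: From the Data to a Spin Glass}
The form $\phi_D(w)^\top a(K)\phi_D(v)$ need not converge uniformly, because $w$ may be aligned with a sample. The next lemma removes this effect by subtracting a term that takes few values.

\begin{lemma}\label{lem:cells}
Let $a\in C[0,\infty]$, $\varepsilon>0$ and $\xi=\sum_j\xi_{j,D}\int t^ja(t)\,\nu(dt)$. With high probability there is a Borel map $w\mapsto\bar w$ of $\Sp$ into itself, with at most $e^{\varepsilon d}$ values, such that for all $w,v$ the numbers
\[
\big(\phi_D(w)-\phi_D(\bar w)\big)^\top a(K)\big(\phi_D(v)-\phi_D(\bar v)\big)
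\]
and $\xi(w\cdot v)-\xi(\bar w\cdot v)-\xi(w\cdot\bar v)+\xi(\bar w\cdot\bar v)$ differ by at most $\varepsilon$.
\end{lemma}

\begin{proof}
The constants and the functions $(t+\omega)^{-1}$, $\omega>0$, span a dense subspace of $C[0,\infty]$. Constants are handled by Lemma~\ref{lem:features}(b), for any map. It suffices to treat finitely many resolvents $G=(K+\omega I)^{-1}$ with a common map. Set $\eta=1/(4r)$.

\emph{Step 1: concentration after deleting a few samples.} Fix $\omega$ and a function $\Psi(x)=\sum_{j=1}^4\pm\bar\tau_D(w_j\cdot x)$ with $w_j\in\cN$. For a list $Z$ of at most $m$ inputs, with degree-$r$ Gram matrix $K_Z$, put
\[
Q(Z)=m^{-1}\Psi(Z)^\top(K_Z+\omega I)^{-1}\Psi(Z).
\]
The Schur complement formula gives
\[
0\le Q(Z,x)-Q(Z)\le\frac{(\Psi(x)-p_Z(x))^2}{\omega m},\qquad
p_Z(x)=K(x,Z)(K_Z+\omega I)^{-1}\Psi(Z).
\]
Here $p_Z$ is a harmonic of degree $r$, and $\|p_Z\|_{L^2}^2\le|\Psi(Z)|^2/(\omega N_r)=\tO(1)$. Hypercontractivity \cite{beckner} gives $\|p_Z\|_{L^n}\le n^{r/2}\|p_Z\|_{L^2}$ for $n\ge2$.

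Examine $x_1,\dots,x_m$ in order, and let $Z_i$ list the samples accepted by time $i$. Using fresh inputs $x'_j$, define
\[
\Lambda_i(x)=\E_{x'}\big[Q(Z_{i-1},x,x'_{i+1},\dots,x'_m)-Q(Z_{i-1},x'_{i+1},\dots,x'_m)\big].
\]
Accept $x_i$ if $m\Lambda_i(x_i)\le\sqrt d$. Given the past, $\|m\Lambda_i\|_{L^n}=\tO(n^r)$. Markov's inequality with $n=d^\eta$ bounds the conditional probability of rejection by $e^{-d^\eta}$. Hence the set $T$ of rejected indices has size at most $d^{1-\eta/2}$, except with probability $\exp(-d^{1+\eta/2}/2)$.

The process $\E_{x'}Q(Z_i,x'_{i+1},\dots,x'_m)$ runs from $\E Q(X)$ to $Q(X_{T^c})$. Its increments are $\Lambda_i(x_i)\mathbf 1_{i\notin T}-\E_x\Lambda_i(x)$. They have negligible conditional means and conditional ranges at most $\sqrt d/m$. By Azuma's inequality, $|Q(X_{T^c})-\E Q(X)|\le d^{-1/2}$, except with probability $e^{-cd^2}$. Both conclusions survive a union bound over all choices of $\Psi$, with $T$ depending on $\Psi$.

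\emph{Step 2: the cells.} For $w\in\cN$, round each coordinate of $G\phi_D(w)$ toward zero to a multiple of $\delta=d^{-1/2+\eta/8}$. Do this for each of our resolvents. Since $|G\phi_D(w)|\le C$, at most $C\delta^{-2}$ coordinates survive. There are thus $e^{O(\delta^{-2}\log d)}=e^{o(d)}$ possible outcomes. Choose one net point for each outcome that occurs, and let $\bar w$ be the point chosen for the outcome of $w$.

Let $y=\phi_D(w)-\phi_D(\bar w)\pm(\phi_D(v)-\phi_D(\bar v))$. Then $y=\Psi(X)/\sqrt m$ for a function $\Psi$ as above, and $\|Gy\|_\infty\le4\delta$. Block inversion and $(G_{TT})^{-1}\preceq K_{TT}+\omega I$ give
\[
0\le Q(X)-Q(X_{T^c})=(Gy)_T^\top(G_{TT})^{-1}(Gy)_T\le16(\|K\|+\omega)|T|\delta^2=\tO(d^{-\eta/4}).
\]
So $Q(X)=y^\top Gy$ is uniformly close to its expectation at fixed $\Psi$. That expectation is computed from rotation invariance, \eqref{eq:rot}, and the convergence of the spectrum of $K$ to $\nu$. Polarization proves the claim on $\cN$. Extend the map to $\Sp$ through the nearest net point.
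\end{proof}

For the rest of Appendix~\ref{app:field}, expectations and probabilities are conditional on $X$.

\begin{lemma}\label{lem:transfer}
Let $A\in C[0,\infty]$, $s_j=\int t^jA^2d\nu$ and $\xi=\sum_js_j\xi_{j,D}$. Put $H(w)=\ip z{A(K)\phi_D(w)}$, and fix $\beta>0$ and $t\in[0,1]$.
\begin{enumerate}
\item[(a)] $\mathsf F_\beta(H)=\mathsf F_\beta(H_\xi)+o(1)$.
\item[(b)] For every $c>0$ there is $c'>0$ such that, with high probability, every Borel set $\cB\subset\Sp^2$ with $\PP_t^{H_\xi}(\cB)\le e^{-cd}$ has $\PP_t^H(\cB)\le e^{-c'd}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose the covariances of two centered Gaussian processes $Z,Z'$ differ uniformly by at most $\varepsilon$. Gaussian interpolation then gives, for any nonzero finite measure $\pi$,
\begin{equation}\label{eq:interp}
\Big|\E\log\int e^{bZ}d\pi-\E\log\int e^{bZ'}d\pi\Big|\le b^2\varepsilon .
\end{equation}
Apply Lemma~\ref{lem:cells} with $a=A^2$, and use \eqref{eq:interp} for $H(w)-H(\bar w)$ and $H_\xi(w)-H_\xi(\bar w)$. For either field, the subtracted term has expected supremum norm at most $C\sqrt{\varepsilon d}$. The free energies therefore differ by $O(\sqrt\varepsilon)$, which proves (a).

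Let $G_1,G_2$ be the Gibbs measures of two $t$-correlated copies. We may assume that $\cB$ has positive measure. Apply the same argument to the sum of the two copies, integrated over $\cB$. It shows that $\E\log(G_1\otimes G_2)(\cB)$ differs by $o(d)$ between the two models, uniformly in $\cB$. For $H_\xi$, this expectation is at most $-cd$ by Jensen's inequality. For $H$, the variable $\log(G_1\otimes G_2)(\cB)$ is a $C\sqrt d$-Lipschitz function of a standard Gaussian vector. It is thus below $-cd/2$, except with probability $e^{-d/C}$. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:field}(i)]
Let $H'(w)=\ip z{A(K)\Pi\phi(w)}$. Lemma~\ref{lem:features}(c), inequality \eqref{eq:interp} and Lemma~\ref{lem:transfer}(a) with $D=\infty$ give $\mathsf F_\beta(H')\le\cE(s)+o(1)$ for each $\beta$. By Lemma~\ref{lem:features}(a), inequality \eqref{eq:zero} applies to $H'$. Hence $d^{-1/2}\E\max H'\le\cE(s)+o(1)$. The variance of $\max H'$ is bounded, and $-H'$ has the same law as $H'$. The claim follows.
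\end{proof}

\subsection{Reduction II: Computing Linear Statistics}
Let $A$ be as in Theorem~\ref{thm:field}. Take $D$ finite with $\xi_{0,D}\ne0$, and let $H,\xi$ be as in Lemma~\ref{lem:transfer}. Let $(w,w')$ have law $\PP_1^H$, and put
\[
e_j=\beta\,\E\big[\xi_{j,D}(1)-\xi_{j,D}(w\cdot w')\big],\qquad j=0,1 .
\]

\begin{lemma}\label{lem:linear}
Let $\chi\in\{\phi,\phi_D\}$, and let $M$ depend only on $X$, with $\|M\|\le C$. Then
\begin{equation}\label{eq:linear}
\beta\,\E\,\chi(w)^\top M\big(\phi_D(w)-\phi_D(w')\big)=\frac1m\Tr M(e_0I+e_1K)+o(1).
\end{equation}
For every $\varepsilon>0$, one can choose $D$ and $\beta$ such that $|e_j-2\partial_j\cE(s)|\le\varepsilon$ for $j=0,1$ with high probability.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:features}, the function $O\mapsto\chi(Ow)^\top M\phi_D(Ow')$ is bounded and is uniformly within $o(1)$ of a $C$-Lipschitz function. By concentration on $SO(d)$, it deviates from its mean by more than a fixed $\delta$ with probability at most $e^{-cd}$. The same holds with $w'=w$.

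Let $\cB$ be the set of pairs at which either form deviates from its rotational mean by more than $\delta$. The law $\PP_1^{H_\xi}$ is rotation invariant, so it gives $\cB$ exponentially small probability. By Lemma~\ref{lem:transfer}(b), so does $\PP_1^H$. We may therefore replace both forms by the means in \eqref{eq:rot}. This proves \eqref{eq:linear}.

Let $t_+$ be the right endpoint of the support of $\nu$, and let $A_i(t)=\min\{t,t_+\}^i$ for $i=0,1$. The free energy of $\ip z{(A+\delta A_i)(K)\phi_D(w)}$ is convex in $\delta$. By Gaussian integration by parts and \eqref{eq:linear}, its derivative at zero is
\[
\int(e_0+e_1t)AA_i\,d\nu+o(1).
\]
We used that test functions of linear growth are allowed, since $m^{-1}\Tr K=1=\int t\,d\nu$.

Let $d$, then $\beta$, then $D$ tend to infinity. By Lemma~\ref{lem:transfer}(a), \eqref{eq:zero} and Fact~\ref{fact:gs}, this free energy approaches $\cE$ evaluated at the two numbers $\int t^j(A+\delta A_i)^2d\nu$. The latter function is differentiable at $\delta=0$, with derivative
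\[
\int2\big(\partial_0\cE(s)+t\,\partial_1\cE(s)\big)AA_i\,d\nu .
\]
The derivative of a convex function lies between its difference quotients, so the derivatives converge in the same iterated limit. The matrix $(\int t^{i+j}A\,d\nu)_{i,j=0,1}$ is invertible, because $A>0$ and $\nu$ is not a point mass. This gives the claim about $e_j$.
\end{proof}

\subsection{Reduction III: From Lipschitz Maps to Linear Maps}
Fix $\rho\in(0,1)$ and put $\psi=A(K)\phi_D$. Write $z=B_1$ for a Brownian motion $B$ in $\R^m$, and let $z'$ be an independent standard Gaussian vector. Draw $w,w'$ independently from the Gibbs measure of
\[
\big\langle\rho z+\sqrt{1-\rho^2}\,z',\ \psi(\cdot)\big\rangle .
\]
The pair still has law $\PP_1^H$. Let $J_t=\E[\nabla V(z)\mid B_t]$, so that $\|J_t\|\le C$. Since $V$ is odd, $V(z)=\int_0^1J_t\,dB_t$. The Jacobian of $z\mapsto\E[\phi(w)\mid z]$ is
\[
\rho\beta\sqrt d\ \E\big[\phi(w)(\psi(w)-\psi(w'))^\top\mid z\big].
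\]
It\^o's isometry therefore gives
\begin{equation}\label{eq:ito}
d^{-1/2}\,\E\ip{V(z)}{\phi(w)}=\rho\beta\int_0^1\E\,\phi(w)^\top J_t\big(\psi(w)-\psi(w')\big)\,dt .
\end{equation}

\begin{lemma}\label{lem:jacobian}
Fix $t_0<1$. For $v\in\{w,w'\}$, we have $\sup_{t\le t_0}\E|\phi(w)^\top(J_t-J_0)\psi(v)|=o(1)$.
\end{lemma}

\begin{proof}
\emph{Step 1: moving to a diffuse law.} Fix $\delta>0$. Two copies of $w$ that are conditionally independent given $B$ have law $\PP_{\rho^2}^H$. By Fact~\ref{fact:chaos} and Lemma~\ref{lem:transfer}(b), their inner product exceeds $\delta$ with probability at most $e^{-cd}$, for some $c=c(\delta)>0$.

Observe $y=\sqrt{c\delta d}\,w+g$, where $g$ is an independent standard Gaussian vector in $\R^d$. Let $\hat w=\E[w\mid B,y]$, and let $w^\sharp$ be a new sample from the law of $w$ given $(B,y)$. The conditional mutual information satisfies
\[
I(w;w^\sharp\mid B)\le I(w;y\mid B)\le c\delta d/2 .
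\]
For any two laws and any event, $P(E)\log(1/Q(E))\le\mathrm{KL}(P\|Q)+\log2$. Take $P$ to be the law of $(B,w,w^\sharp)$, and $Q$ the law under which the two points are independent given $B$. For large $d$ we obtain $\PP(w\cdot w^\sharp>\delta)\le\delta$. Hence
\[
\E|\hat w|^2=\E\,w\cdot w^\sharp\le2\delta .
\]
On the other hand,
\[
w-\hat w=\frac{\E[g\mid B,y]-g}{\sqrt{c\delta d}} .
\]
By Jensen's inequality, each one-dimensional marginal of this vector has conditional $L^n$ norm at most $C\sqrt{n/d}$ given $B$.

Normalize $w-\hat w$ if its length is at least $1/2$, and otherwise replace it by an independent uniform point. Let $w^\circ$ be the nearest net point. Its conditional law given $B$ is diffuse, and $|w^\circ-w|\le4|\hat w|+d^{-r}$. Construct $v^\circ$ from $v$ in the same way. By Lemma~\ref{lem:features}(a,b), replacing $(w,v)$ by $(w^\circ,v^\circ)$ changes the expectation in the lemma by at most $C\sqrt\delta+o(1)$, with $C$ independent of $\delta$.

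\emph{Step 2: quadratic variation.} By Lemma~\ref{lem:features}(c), it suffices to replace $\phi$ by each of the maps $W\chi$, where $(W,\chi)$ is $(U_l,\Phi_l)$ with $l\le r-2$, or $(I,\phi_\infty)$. Let $n$ be the dimension of the vector $\chi$, so that $n=N_l$ or $n=m$. For fixed $a,b\in\cN$, define the martingale
\[
M_t(a,b)=\chi(a)^\top W^\top(J_t-J_0)A(K)\phi_D(b).
\]
We have $dJ_t=T_t[\cdot,\cdot,dB_t]$, where $T_t$ is the second derivative at $B_t$ of $x\mapsto\E_g V(x+\sqrt{1-t}\,g)$ and now $g\sim N(0,I_m)$. It is symmetric in its last two arguments, and
\[
T_t[u_1,u_2,u_3]=(1-t)^{-1/2}\,\E_g\big[u_1^\top\nabla V(B_t+\sqrt{1-t}\,g)\,u_2\ \ip{u_3}g\big].
\]
Bessel's inequality gives $|T_t[u_1,u_2,\cdot]|^2\le(1-t)^{-1}\E_g(u_1^\top\nabla V\,u_2)^2$. Sum over an orthonormal basis of $u_2$, or of $u_1$, and use the symmetry. For $t\le t_0$ this yields
\[
\|T_t[u,\cdot,\cdot]\|_F\le C|u|,\qquad \|T_t[\cdot,\cdot,u]\|_F\le C|u| .
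\]

Consider the linear map $\mathcal L_t:u\mapsto W^\top T_t[\cdot,\cdot,u]A(K)$ from $\R^m$ to $\R^n\otimes\R^m$. The second bound gives $\|\mathcal L_t\|\le C$, and the first gives $\|\mathcal L_t\|_F^2\le Cn$. Thus $\cT=\int_0^t\mathcal L_{t'}\mathcal L_{t'}^\top dt'$ satisfies $\|\cT\|_F\le C\sqrt n$. This operator depends only on $B$, and the quadratic variation of $M(a,b)$ is
\[
[M]_t(a,b)=\big\langle\chi(a)\otimes\phi_D(b),\ \cT\,(\chi(a)\otimes\phi_D(b))\big\rangle .
\]

Let $\kappa_\chi(a,a')=\ip{\chi(a)}{\chi(a')}$. Given $B$, the second moment matrix of $\chi(w^\circ)\otimes\phi_D(v^\circ)$ has squared Frobenius norm
\[
\E\big[\kappa_\chi(w^\circ,\tilde w^\circ)^2\,\kappa_D(v^\circ,\tilde v^\circ)^2\mid B\big],
\]
where tildes denote a conditionally independent copy. Two applications of Cauchy--Schwarz give
\[
\E\big[[M]_t(w^\circ,v^\circ)\mid B\big]\le C\sqrt n\,\|\kappa_\chi\|_{L^4}\|\kappa_D\|_{L^4},
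\]
with both norms taken under products of diffuse laws.

If $\chi=\Phi_l$, then $\kappa_\chi(a,a')=P_l(a\cdot a')$, and $\sqrt n\,\|\kappa_\chi\|_{L^4}\le C$ by \eqref{eq:laplace}. If $\chi=\phi_\infty$, Lemma~\ref{lem:features}(d) bounds this factor by $\tO(d^{1/2-1/80})$. In both cases, another use of Lemma~\ref{lem:features}(d) and $m\ge d^4/C$ gives
\begin{equation}\label{eq:qv}
\E\,[M]_t(w^\circ,v^\circ)=\tO\big(d^{1-1/40}m^{-1/2}\big)=\tO\big(d^{-1-1/40}\big).
\end{equation}

\emph{Step 3: a union bound.} For fixed $a,b$ and $\varepsilon>0$, the exponential inequality for continuous martingales gives
\[
\PP\big(|M_t(a,b)|>\varepsilon,\ [M]_t(a,b)\le d^{-1-1/80}\big)\le2\exp\big(-\varepsilon^2d^{1+1/80}/2\big).
\]
The sum of these probabilities over $\cN^2$ tends to zero. By \eqref{eq:qv}, the quadratic variation at $(w^\circ,v^\circ)$ is at most $d^{-1-1/80}$ with probability tending to one. Therefore $M_t(w^\circ,v^\circ)\to0$ in probability, and in $L^1$ because it is bounded. All estimates are uniform in $t\le t_0$. Letting $\delta\to0$ completes the proof.
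\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:field}(ii)]
The integrand in \eqref{eq:ito} is bounded, so Lemma~\ref{lem:jacobian} allows us to replace $J_t$ by $J_0$. Apply Lemma~\ref{lem:linear} with $M=J_0A(K)$, and use $J_0=\E\,V(z)z^\top$. This gives
\[
d^{-1/2}\,\E\ip{V(z)}{\phi(w)}=\frac\rho m\,\E\big\langle V(z),(e_0I+e_1K)u\big\rangle+o(1).
\]
The left side is at most $d^{-1/2}\E\sup_w\ip{V(z)}{\phi(w)}$. The coefficients of $e_0$ and $e_1$ on the right are bounded by a constant independent of $D,\beta,\rho$. Choose $D$ and $\beta$ as in Lemma~\ref{lem:linear}, and let $\varepsilon\to0$ and $\rho\to1$.
\end{proof}

\section{Generalization}\label{app:gen}

\subsection{The Fixed Point Equations}
Put $\Gamma(t)=\gamma_*^2+F_r^2\min\{t,t_+\}$. On the support of $\nu$, this equals $\gamma_*^2+F_r^2t$.

\begin{lemma}\label{lem:fixed}
The system \eqref{eq:fixed} has a unique solution, which is continuous in $\lambda$. It satisfies $b_0s_0+b_1s_1=\theta\lambda$.
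\end{lemma}

\begin{proof}
For $h\in L^2(\Gamma\nu)$, put $s_j(h)=\int t^jh^2\Gamma\,d\nu$. The function $h\mapsto\cE(s(h))$ is an equivalent norm on this space, by the convexity, monotonicity and homogeneity established in Appendix~\ref{app:sg}. Let $h$ be the orthogonal projection of the constant $1$ onto the ball of radius $\lambda$ for this norm. Then $h\ne0$, so $s_0(h)>0$.

We check that $s_1(h)>0$. Every admissible $\varphi$ in \eqref{eq:parisi} satisfies $\varphi(q)\ge(1-q)\varphi(0)$, and hence $\int\xi''\varphi\ge\xi(1)\varphi(0)$. Near-minimizers are therefore bounded, so $\cE$ is locally Lipschitz on $(0,\infty)\times[0,\infty)$. If $s_1(h)=0$, adding $\varepsilon\mathbf 1_{t>0}$ to $h$ would raise its norm by $O(\varepsilon^2)$ and lower its squared distance to $1$ by order $\varepsilon$. Rescaling would then give a closer point of the ball, which is impossible.

The norm is thus differentiable at $h$. The Lagrange conditions are
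\[
1-h=2\theta(\partial_0\cE+t\,\partial_1\cE)h,\qquad\theta\ge0,\qquad\cE\le\lambda,\qquad\theta(\cE-\lambda)=0 .
\]
These are the equations \eqref{eq:fixed}, with $h(t)=(1+b_0+b_1t)^{-1}$. Conversely, every solution of \eqref{eq:fixed} gives the projection, which is unique. Euler's identity gives $b_0s_0+b_1s_1=\theta\cE=\theta\lambda$, that is, $\theta\lambda=\int h(1-h)\Gamma\,d\nu$. Thus $s$, $\theta$ and $b_0,b_1$ are continuous functions of $h$, which is itself continuous in $\lambda$.
\end{proof}

\subsection{The Training Residual}
Write $h(t)=(1+b_0+b_1t)^{-1}$ and $y^\circ=y-f_0(X)$.

\begin{lemma}\label{lem:residual}
We have $\E|\hat u-h(K)y^\circ|^2=o(m)$. This remains true if $\lambda$ in \eqref{eq:erm} is replaced by any sequence tending to $\lambda$.
\end{lemma}

\begin{proof}
Let $u^\circ=\Proj_\cC(y^\circ)$. Projections are firmly nonexpansive, so
\[
|\hat u-u^\circ|^2\le\ip{\hat u-u^\circ}{f_0(X)}\le C\sqrt{dm}\,\|f_0\|_{\mathcal F_1}=o(m).
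\]
Given $X$, we can write $y^\circ=\Sigma^{1/2}z$ with $\Sigma=\gamma^2I+\sum_{l\ge r}F_l^2K_l$. Let $\|\cdot\|_1$ denote the trace norm. We have $\E\|K_l-I\|_1=o(m)$ uniformly in $l>r$. Also $\E\Tr(K-t_+I)_+=o(m)$, because the spectrum of $K$ converges to $\nu$ and both have mean $1$. The Powers--St\o rmer inequality gives
\[
\E\|\Sigma^{1/2}-\Gamma(K)^{1/2}\|_F^2\le\E\|\Sigma-\Gamma(K)\|_1=o(m).
\]
We may therefore replace $y^\circ$ by $y'=\Gamma(K)^{1/2}z$.

Put $u=h(K)y'$ and $V(z)=\Proj_\cC(y')$. Since $\cC$ is symmetric, $V$ is odd, and its Lipschitz constant is bounded. Theorem~\ref{thm:field} applies with $A=\Gamma^{1/2}h$. The normalized inner products below have uniformly bounded conditional expectations, so we can average its conclusions over $X$.

By \eqref{eq:fixed}, $y'-u=2\theta(\partial_0\cE\,I+\partial_1\cE\,K)u$. Since $V\in\cC$, part (ii) gives
\[
m^{-1}\E\ip V{y'-u}\le\theta\lambda+o(1).
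\]
Also $m^{-1}\E\ip u{y'-u}\to b_0s_0+b_1s_1=\theta\lambda$. Therefore
\begin{equation}\label{eq:vi1}
\E\ip{y'-u}{V-u}\le o(m).
\end{equation}

By part (i) and $\cE(s)\le\lambda$, multiplying $\Pi u$ by a factor $1-\Delta_d\in[0,1]$ gives a point $u^\dagger\in\cC$. The matrix $I-\Pi$ has rank $o(m)$, so $\E|u^\dagger-u|^2=o(m)$. The projection inequality $\ip{y'-V}{u^\dagger-V}\le0$ now gives
\begin{equation}\label{eq:vi2}
\E\ip{V-y'}{V-u}\le o(m).
\end{equation}
Adding \eqref{eq:vi1} and \eqref{eq:vi2} yields $\E|V-u|^2=o(m)$.
\end{proof}

The training error in Theorem~\ref{thm:main} follows at once. For the path norm, combine \eqref{eq:kkt} with $\ip{\hat u}{f_0(X)}=o(m)$:
\[
\lambda\sqrt{d/m}\ \E\|\hat f\|_{\mathcal F_1}=m^{-1}\E\ip{\hat u}{y^\circ-\hat u}+o(1)\longrightarrow\theta\lambda .
\]

\subsection{From Residuals to Predictions}
The function $p$ is a harmonic of degree $r$, with $\|p\|_{L^2}^2\le C|y^\circ|^2/m$. By hypercontractivity, $\E\,p(x)^4\le C$. Since $f_{\rm iso}(x)$ is Gaussian with fixed variance,
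\begin{equation}\label{eq:fourth}
\E\big(p(x)-f_{\rm iso}(x)\big)^4\le C .
\end{equation}

Add the test point $x_0=x$ to the sample, with label $y_0=f(x_0)+\epsilon_0$. Consider the objective
\[
\frac12\sum_{i=0}^m(y_i-g(x_i))^2+\lambda\sqrt{dm}\,\|g\|_{\mathcal F_1}.
\]
This is our problem with $m+1$ samples and weight decay $\lambda\sqrt{m/(m+1)}$. Let $\hat u_0$ be its residual at $x_0$, and set
\[
R=y_0-f_0(x_0)-p(x_0),\qquad Z=\hat f(x_0)-f_0(x_0)-p(x_0).
\]
Here $\hat f$ and $p$ are still computed from the original $m$ samples. We must show that $Z\to0$ in probability.

Let $K^+$ be the enlarged Gram matrix. By block inversion, the zeroth coordinate of the linear residual in Lemma~\ref{lem:residual} is $h(K^+)_{00}R$. Since $K^+_{00}=1$, we have $h(K^+)_{00}\ge h(1)>0$. Exchangeability and Lemma~\ref{lem:residual} give
\begin{equation}\label{eq:loo}
\E\big(\hat u_0-h(K^+)_{00}R\big)^2\to0 .
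\end{equation}

If the new label were $\hat f(x_0)$, then $\hat f$ would minimize the enlarged objective, and $\hat u_0$ would vanish. Projections are monotone, so $\hat u_0$ is nondecreasing in $y_0$. Hence $\hat u_0\,(R-Z)\ge0$.

Fix $\varepsilon>0$. On the event $\{Z>2\varepsilon,\ \varepsilon\le R\le2\varepsilon\}$, we have $\hat u_0\le0$ and $h(K^+)_{00}R\ge h(1)\varepsilon$. By \eqref{eq:loo}, the probability of this event tends to zero.

Now condition on everything except $\epsilon_0$. Then $Z$ is fixed, and $R$ is Gaussian with variance $\gamma^2$ and mean $f_{\rm iso}(x_0)-p(x_0)$. When this mean is at most $M$ in absolute value, $R$ lies in $[\varepsilon,2\varepsilon]$ with conditional probability at least $c(\varepsilon,M)>0$. With \eqref{eq:fourth}, we obtain
\[
\limsup_{d\to\infty}\PP(Z>2\varepsilon)\le C/M^4\qquad\text{for every }M .
\]
The event $Z<-2\varepsilon$ is treated in the same way. This proves \eqref{eq:pred}.

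\subsection{The Test Error}
Let $Y=Y_r(X)$, $S=Y^\top Y/m$ and $\zeta_d=b_1m/((1+b_0)N_r)$, so that $\zeta_d\to\zeta$. The coefficient vector of $p$ in the basis $Y_r$ is
\[
\zeta_d(I+\zeta_dS)^{-1}Y^\top y^\circ/m .
\]
The matrix multiplying $y^\circ$ here has norm $O(m^{-1/2})$. The part of $y^\circ$ that does not come from degree $r$ is centered and independent of $g_r$. Its covariance differs from $\gamma_*^2I$ by $o(m)$ in expected trace norm. Orthogonality of the harmonics therefore gives
\[
\E\big(p(x)-f_{\rm iso}(x)\big)^2=F_{>r}^2+\frac{F_r^2}{N_r}\,\E\Tr(I+\zeta_dS)^{-2}+\frac{\gamma_*^2\zeta_d^2}m\,\E\Tr S(I+\zeta_dS)^{-2}+o(1).
\]
The spectrum of $S$ converges to $\mu_\alpha$, so the right side tends to $\mathrm B+\mathrm V$.

By \eqref{eq:fourth}, truncating the square at $M$ changes the left side by at most $C/M$. By \eqref{eq:pred}, the truncated expectation changes by $o(1)$ when $p-f_{\rm iso}$ is replaced by $\hat f-f$. This proves \eqref{eq:curve} and completes the proof of Theorem~\ref{thm:main}. \qed

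\end{document}
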